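\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\C{\mathbb{C}}
\def\F{\mathcal{F}}
\def\CN{\mathsf{CN}}
\def\Tr{\mathsf{Tr}}
\def\ent{\mathsf{h}}
\def\re{\mathrm{Re}\,}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{Smooth Exploration and the Capacity Region of the\\ Massive MIMO Downlink with Channel Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station with many antennas can deliver high rates only if it knows where to aim. In frequency-division systems it must learn this from feedback, while the channel keeps changing.

We study a downlink with $M$ antennas, $K$ users, power $P$, Gauss--Markov Rayleigh fading with innovation rate $\eps$, and output feedback. No terminal is given the channel state. We determine the capacity region up to a vanishing gap per user when $K/\min(M,1/\eps)\to0$. The region is $\sum_ke^{R_k}\le S$, for an explicit $S$ that interpolates between the perfect-knowledge value $MP$ and the ceiling $P^2/(4\eps(1+P))$. The converse covers all feedback codes. The region is attained by adapting the smooth exploration policy of Deshpande and Montanari for high-dimensional linear bandits, whereas separating training from data loses an unbounded number of nats. We also prove that, for every $M$ and $\eps$, probing the antennas cyclically minimizes the prediction error among all adaptive sensing rules.
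\end{abstract}

\section{Introduction}

Large antenna arrays owe their performance to beamforming. If the transmitter knows the channel, $M$ antennas multiply the received power by $M$. When uplink and downlink occupy different bands, this knowledge has to come from the users, and it goes stale as they move. Every transmitted vector then serves two competing purposes.
\begin{description}
\item[Probing.] Energy sent in uncertain directions refreshes the channel estimate. It also reaches the users as noise.
\item[Beamforming.] Energy sent along the current estimate carries data efficiently. It reveals little about the rest of the channel.
\end{description}
Whether large arrays can work in this mode is the `critical question' singled out in \cite{BLM16}. We give its information-theoretic answer for the standard first-order model of channel aging.

At time $t$ the base station sends $x_t\in\C^M$, and user $k\in\{1,\dots,K\}$ receives the entry $y_{k,t}$ of
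\begin{equation}\label{eq:model}
y_t=H_tx_t+z_t,\qquad H_{t+1}=\sqrt{1-\eps}\,H_t+\sqrt{\eps}\,W_t .
\end{equation}
Here $\eps\in(0,1)$, and all entries of $H_1,W_t\in\C^{K\times M}$ and $z_t\in\C^K$ are independent $\CN(0,1)$. A code of length $n$ carries independent uniform messages $U_k\in\{1,\dots,\lceil e^{nR_k}\rceil\}$. The input $x_t$ is an arbitrary function of the messages and of $y_1,\dots,y_{t-1}$, subject to $\sum_{t\le n}\E\|x_t\|^2\le nP$. User $k$ decodes $U_k$ from $y_k^n=(y_{k,1},\dots,y_{k,n})$. The capacity region $\mathcal C$ is the closure of the set of rate vectors achievable with vanishing error probability. Logarithms are natural.

Existing theory leaves two gaps. First, work on large arrays with Gauss--Markov fading analyzes particular training and precoding schemes \cite{TH13,CLB14,NZSL14}. It does not bound what a general code can do. The distinction matters, since feedback enlarges broadcast capacity regions in unexpected ways \cite{OL84,MT12}. Second, the closest converse for general codes, due to Chen \cite{Che18}, concerns one user and independent fading blocks. Under an average power constraint, it determines the leading term only within a factor of two. To our knowledge, the capacity of \eqref{eq:model} with a large array has been open even for $K=1$.

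We determine the whole region, including the additive constant. The starting point is the analysis by Deshpande and Montanari \cite{DM13} of linear bandits with fewer observations than dimensions. They noted that, under any policy, the expected squared norm of the posterior mean equals the trace removed from the prior covariance. They also showed that adding a fixed amount of exploration to every greedy action is optimal up to a constant factor. A large array with an aging channel never leaves this data poor regime. We show that the same kind of policy is then optimal with the exact constant.

Section \ref{sec:main} states the results and Section \ref{sec:rel} discusses earlier work. Section \ref{sec:S} examines the formula and compares it with phased training. The proofs occupy Sections \ref{sec:proof1} and \ref{sec:proof2} and the appendix.

\section{Main results}\label{sec:main}

Let $e_1,\dots,e_M$ be the standard basis of $\C^M$, and let $i(t)\in\{1,\dots,M\}$ be congruent to $t$ modulo $M$. Put
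\[
m=\min(M,1/\eps),\qquad \kappa=K/m,\qquad q=(1-\eps)^M .
\]
The capacity region is governed by the number
\begin{equation}\label{eq:S}
S=\frac{\phi(q)}{\eps},\qquad
\phi(q)=\max_{0\le u\le1}\Big\{\frac{(1-q)\,P\,u(1-u)}{1-q+qu}-u^2\Big\}.
\end{equation}
For $x>0$, write $\mathcal R(x)=\{R\in[0,\infty)^K:\sum_ke^{R_k}\le x\}$.

Our scheme is Algorithm \ref{alg}. It maintains the transmitter's posterior mean $\hat H_t$ and the posterior covariance $\Sigma_t$ common to all rows of $H_t$. The vector $s_t\in\C^K$ holds the current symbols of the $K$ codewords, and $\hat H^\dagger=\hat H^*(\hat H\hat H^*)^{-1}$. Each input is the sum of a zero-forcing beam and a probe of fixed power on one antenna.

\begin{algorithm}[h]
\caption{\textsc{SmoothBeam}, with probing power $\beta$ and threshold $D_*$}\label{alg}
\begin{algorithmic}[1]
\State Set $\hat H_1=0$, $\Sigma_1=I$.
\For{$t=1,2,\dots$, with $i=i(t)$}
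\If{$\hat H_t\hat H_t^*\succeq D_*I$ and $\|\hat H_te_i\|^2\le\sqrt\kappa\,m$ (the slot is \emph{good})}
\State Choose $\omega\in\C$ with $|\omega|=1$ and $\re(\bar\omega\,e_i^*\Sigma_t\hat H_t^\dagger s_t)=0$.
\State Set $p_t=\sqrt\beta\,\omega e_i$ and $d_t=\hat H_t^\dagger(s_t-\hat H_tp_t)$.
\Else
\State Set $\omega=1$, $p_t=\sqrt\beta\,e_i$ and $d_t=0$.
\EndIf
\State Send $x_t=p_t+d_t$, observe $y_t$, and update $\hat H_t,\Sigma_t$ by \eqref{eq:kalman}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $P>0$ and $\delta\in(0,1)$ there is $\kappa_0>0$ such that, whenever $K\le\kappa_0\min(M,1/\eps)$,
\[
\mathcal R\big((1-\delta)S\big)\ \subseteq\ \mathcal C\ \subseteq\ \mathcal R\big((1+\delta)S\big).
\]
The inner bound is achieved by \textsc{SmoothBeam}. Moreover, the sum rate is at most $K\log((1+\delta)S/K)$ even if the users decode jointly.
\end{theorem}

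No relation between $M$ and $\eps$ is assumed, and $K$ may grow with them. As $\kappa\to0$, the sum capacity per user is $\log(S/K)+o(1)$. The same formula gives the feedback capacity per receive antenna of the point-to-point $K\times M$ channel. For one user, with $\eps\to0$ and $M\eps\to\infty$, the capacity is
\begin{equation}\label{eq:ceiling}
\log\frac1\eps+\log\frac{P^2}{4(1+P)}+o(1).
\end{equation}

One step of the converse also solves the pure tracking problem, for all values of the parameters.

\begin{theorem}\label{thm:track}
Let $K=1$, $M\ge1$, $\eps\in(0,1)$ and $\beta>0$. Let $0<a<b<1$ be the unique solution of $1-b=q(1-a)$ and $1/a-1/b=\beta$. Consider any rule that chooses $x_t\in\C^M$ from past outputs and independent randomness, with $\limsup_n\frac1n\sum_{t\le n}\E\|x_t\|^2\le\beta$. Then
\[
\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E\|H_t-\hat H_t\|^2\ \ge\ M-\frac{1-\eps}{\eps}(b-a).
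\]
Equality holds for $x_t=\sqrt\beta\,e_{i(t)}$.
\end{theorem}

An informal calculation explains \eqref{eq:ceiling}. With an unlimited array, each probe can use a fresh antenna. A probe of power $\beta$ adds about $\beta/(1+\beta)$ to the squared norm of the estimate, and this contribution survives for about $1/\eps$ slots. The probe also raises the noise level to $1+\beta$ and leaves power $P-\beta$ for data. The resulting signal-to-noise ratio is
\[
\frac{(P-\beta)\,\beta}{\eps\,(1+\beta)^2}.
\]
Its maximum is $P^2/(4\eps(1+P))$, attained at $\beta=P/(P+2)$. The converse has to exclude two ways of doing better. A code might use the same energy for both purposes, or it might exploit a clever adaptive choice of probing directions and powers.

\section{Related work}\label{sec:rel}

With perfect channel knowledge and no feedback, the Gaussian MIMO broadcast region was found by Weingarten, Steinberg and Shamai \cite{WSS06}. Caire et al.\ \cite{CJKR10} bound the rates of zero-forcing with explicit training and feedback. For fixed arrays and unknown fading, Lapidoth and Moser \cite{LM03} study the high-power limit, and Etkin and Tse \cite{ET06} study slow Gauss--Markov fading without feedback.

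For large arrays, Choi, Love and Bidigare \cite{CLB14} observe that a fixed amount of training caps the beamforming gain, and propose training with memory. Noh et al.\ \cite{NZSL14} design pilot beams for a Kalman filter by optimizing one step at a time. Le Ny, Feron and Dahleh \cite{LFD11} treat the related problem of scheduling finitely many sensors in continuous time. Theorem \ref{thm:track} optimizes over the infinite horizon and over all directions and powers, for uncorrelated antennas. Superimposed pilots and perturbed beams are old ideas in communications \cite{BZ03,DTS04}. What is new here is that they attain capacity.

Chen \cite{Che18} considers one user and independent blocks of length $T$. He proves the upper bound $2\log(4+3\min(M,T))+\log(1+4P)$, identifies the leading logarithmic term under a fourth-moment constraint, and discusses the broadcast extension. His converse uses the transmitter's Gaussian posterior and reveals the norm of its mean to the receiver. We borrow the second device, but reveal the gain so rarely that doing so costs nothing in the limit.

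From \cite{DM13} we take the trace identity for the posterior mean, the plan of controlling the fluctuations of its norm, and the form of the policy. Exact constants require two further arguments. Lemma \ref{lem:pot} shows that beamforming energy cannot double as probing energy. Lemmas \ref{lem:shift} and \ref{lem:ext} reduce adaptive sensing to a one-dimensional extremal problem. They use the finite-dimensional case of Krein's spectral shift function \cite{Kre53} and a Neyman--Pearson type comparison. Our decoder is a standard distance decoder, in the spirit of \cite{Lap96}.

\section{On the constant $S$}\label{sec:S}

The statements in this section are proved in Appendix \ref{app}. The first describes the two ends of the formula.

\begin{lemma}\label{lem:S}
The function $\phi$ is positive, continuous and nonincreasing on $[0,1)$, and $\phi(0)=P^2/(4(1+P))$. Also $S\le MP$, and $S/(MP)\to1$ as $M\eps\to0$.
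\end{lemma}

Thus aging costs nothing when $M\ll1/\eps$. At the other end, an arbitrarily large array is worth only $P/(4\eps(1+P))$ perfectly known antennas.

Call a code \emph{phased} if it has a deterministic set of pilot slots such that pilot inputs depend only on earlier pilot outputs, and all other inputs depend only on the messages and earlier pilot outputs. The pilots may be adaptive.

\begin{proposition}\label{prop:phased}
If $\eps\le1/e$, then for all $M$ and $K$ the rates achievable by phased codes satisfy
\[
R_k\le\log(1/\eps)-\log\log(1/\eps)+\log(1+P)+2 .
\]
\end{proposition}

For $M\ge1/\eps$ and $\eps\to0$, this falls short of the single-user capacity by an unbounded amount. A double-logarithmic training penalty of this kind appears for block fading in \cite{SH10}.

Theorem \ref{thm:main} holds for fixed $P$ and statistically identical users. We make no claim about $K$ proportional to $m$, correlated antennas, or other Doppler spectra.

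\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

It suffices to prove the inclusions eventually along any sequence of parameters $(M,K,\eps)$ with $\kappa\to0$ and $q\to q_\infty\in[0,1]$. Along such a sequence, $m\ge1/\kappa\to\infty$ and $\eps\to0$. The symbol $o(1)$ refers to this limit. For a process $(Z_t)$ and a horizon $n$, write $\<Z\>=\frac1n\sum_{t\le n}\E Z_t$. Differential entropy is denoted by $\ent$, and $\|\cdot\|$ is the operator norm on matrices.

Let $\F_0$ contain the messages and any randomness used by the transmitter. Write $H_1=\hat H_1+\tilde H_1$, where the two terms are independent with i.i.d.\ Gaussian entries of variances $\tau$ and $1-\tau$, and include $\hat H_1$ in $\F_0$. For achievability we take $\tau=0$. For the converse we take $\tau=1/(2M)$. The code ignores this side information, which only serves to keep a determinant positive. Let $\F_t=\F_0\vee\sigma(y_1,\dots,y_t)$.

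Given $\F_{t-1}$, the columns of $H_t^*$ are independent Gaussian vectors with a common covariance $\Sigma_t$, and $\E[H_t|\F_{t-1}]=\hat H_t$. Since $x_t$ is $\F_{t-1}$-measurable, the Kalman recursion applies. Define
\[
v_t=x_t^*\Sigma_tx_t,\qquad g_t=\frac{\Sigma_tx_t}{\sqrt{1+v_t}},\qquad
\xi_t=\frac{y_t-\hat H_tx_t}{\sqrt{1+v_t}} .
\]
Then $\xi_t\sim\CN(0,I_K)$ is independent of $\F_{t-1}$, and
\begin{equation}\label{eq:kalman}
\begin{gathered}
\Sigma_t^+=\Sigma_t-g_tg_t^*=(\Sigma_t^{-1}+x_tx_t^*)^{-1},\\
\Sigma_{t+1}=(1-\eps)\Sigma_t^++\eps I,\qquad
\hat H_{t+1}=\sqrt{1-\eps}\,(\hat H_t+\xi_tg_t^*).
\end{gathered}
\end{equation}
We have $0\prec\Sigma_t\preceq I$, and so $\|g_t\|\le1$. The quantity $D_t=\Tr(I-\Sigma_t)$ obeys $D_{t+1}=(1-\eps)(D_t+\|g_t\|^2)$. Consequently
\begin{equation}\label{eq:D}
0\le D_t\le m,\qquad|D_{t+1}-D_t|\le1,\qquad
\<D\>\le\frac{1-\eps}{\eps}\<\|g\|^2\>+\frac{D_1}{n\eps}.
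\end{equation}
The trace identity of \cite{DM13} becomes $\E\|\hat H_t\|_F^2=K\,\E D_t\le Km$.

The next two lemmas hold for every input rule with finite expected energy, and both halves of the proof use them. All lemmas of this section are proved in Section \ref{sec:lemmas}.

\begin{lemma}[Concentration of the gain]\label{lem:conc}
Let $\Delta_t=\|\hat H_t\hat H_t^*-D_tI\|$. If $\kappa$ is below a suitable absolute constant, then
\[
\E\Delta_t\le16\sqrt\kappa\,m,\qquad
\P(\Delta_t>\kappa^{1/4}m)\le e^{-m^{1/4}/4},\qquad
\E(\Delta_t-4m)_+^2\le32 .
\]
\end{lemma}

\begin{lemma}[Beams do not probe]\label{lem:pot}
Fix $\gamma\ge0$. Let $B_t=(\Sigma_t^{-1}+\gamma I)^{-1}$ and $\Psi_t=\Tr(\hat H_tB_t\hat H_t^*)$. Then $0\le\Psi_t\le\|\hat H_t\|_F^2$, and
\begin{equation}\label{eq:pot}
\frac{\|\hat H_tB_tx_t\|^2}{1+x_t^*B_tx_t}\le\Psi_t-\Psi_{t+1}+K+\eps\|\hat H_{t+1}\|_F^2+N_t,
\end{equation}
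where $(N_t)$ is a martingale difference sequence with $\E N_t^2\le3Km$. In particular, the average $\<\cdot\>$ of the left side is at most $3K$.
\end{lemma}

Finally, for $q,u\in[0,1)$ define
\begin{equation}\label{eq:param}
b=\frac{1-q}{1-q+qu},\quad a=(1-u)b,\quad w_q(u)=b-a,\quad\beta_q(u)=\frac1a-\frac1b .
\end{equation}
These satisfy $1-b=q(1-a)$. They describe cyclic probing with power $\beta_q(u)$, in which each probe lowers the variance of an antenna from $b$ to $a$. As $u$ runs over $[0,1)$, $w_q$ increases strictly onto $[0,1-q)$ and $\beta_q$ increases strictly onto $[0,\infty)$. Since $w_q(u)=ub$ and $\beta_q(u)=u/((1-u)b)$,
\begin{equation}\label{eq:phi}
\phi(q)=\max_{0\le u<1}\ w_q(u)\,(1-u)\,\big(P-\beta_q(u)\big).
\end{equation}

\subsection{Outer bound on the region}

Fix $\delta\in(0,1)$ and an achievable rate vector. For each $(M,K,\eps)$ we may take the code length $n$ as large as we wish. Put
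\[
I_k=\frac1n\ent(y_k^n)-\big\<\log\big(\pi e(1+v)\big)\big\>.
\]
Conditioning reduces entropy, so
\[
\ent(y_k^n|U_k)\ge\sum_{t\le n}\ent(y_{k,t}|\F_{t-1})=n\big\<\log\big(\pi e(1+v)\big)\big\>.
\]
Fano's inequality gives $R_k\le I_k+o(1)$, uniformly in $k$. With joint decoding, the same argument and subadditivity of entropy give
\[
\sum_kR_k\le\sum_kI_k+o(1)\le K\log\Big(\frac1K\sum_ke^{I_k}\Big)+o(1).
\]
It therefore suffices to bound $\sum_ke^{I_k}$. We need three more lemmas. Integrals are with respect to $d\sigma$ on $(0,1)$ unless limits are shown.

\begin{lemma}[Spectral profile]\label{lem:shift}
Let $\tau=1/(2M)$ and $q_n=q\,(2M)^{-M/n}$. For every input rule there is a function $f:(0,1)\to[0,1]$ such that
\begin{gather*}
\int f=\<\|g\|^2\>,\qquad\int\frac f\sigma=\<\log(1+v)\>,\qquad\int\frac f{\sigma^2}=\<\|x\|^2\>,\\
\int\frac{f}{\sigma(1+\gamma\sigma)}=\<\log(1+x^*Bx)\>,\qquad\int\frac f{1-\sigma}\le\log\frac1{q_n}.
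\end{gather*}
\end{lemma}

\begin{lemma}[Intervals are extremal]\label{lem:ext}
Let $q\in(0,1)$. Suppose $f:(0,1)\to[0,1]$ satisfies $\int f/\sigma^2<\infty$ and $\int f/(1-\sigma)\le\log(1/q)$. Then there is $u\in[0,1)$ with
\[
\int f=w_q(u),\qquad\int\frac f\sigma\ge\log\frac1{1-u},\qquad\int\frac f{\sigma^2}\ge\beta_q(u).
\]
\end{lemma}

\begin{lemma}\label{lem:ent}
For every $\delta>0$ there is $c_\delta$ such that any complex random variables $A,E$, possibly dependent, whose sum has a density satisfy
\[
e^{\ent(A+E)}\le\pi e\,\big[(1+\delta)\,\E|A|^2+c_\delta(\E|E|)^2\big].
\]
\end{lemma}

\paragraph{Splitting the energy.}
Take $\gamma=\delta^{-2}$ and $x_t'=(I-\gamma B_t)x_t$. Since $0\preceq\gamma B_t\preceq I$,
\[
\|x_t'\|^2\le\|x_t\|^2-\gamma\,x_t^*B_tx_t\le\|x_t\|^2-\gamma\log(1+x_t^*B_tx_t).
\]
For $\sigma\ge\delta$ we have $\gamma/(\sigma(1+\gamma\sigma))\ge(1-\delta)/\sigma^2$. Lemma \ref{lem:shift} and $\int f/\sigma^2\le P$ then give
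\begin{equation}\label{eq:split}
\<\|x'\|^2\>\le P-\int_\delta^1\frac f{\sigma^2}+\delta P .
\end{equation}

\paragraph{Normalizing the output.}
Cut time into segments of length $L=\lceil\delta m\rceil$. On the segment starting at $t_0$, put $Q_t=\lceil D_{t_0}\rceil+L$. By \eqref{eq:D},
\[
\max(D_t,\delta m)\le Q_t\le D_t+2L .
\]
The entropy of $(Q_t)_{t\le n}$ is at most $\lceil n/L\rceil\log(m+2)$, which is $o(1)$ per slot.

Let $A_t=\hat H_tx_t'/(\sqrt{Q_t}+\sqrt{\Delta_t})$. Then $\|A_t\|\le\|x_t'\|$, because $\|\hat H_t\|^2\le D_t+\Delta_t$. Moreover $y_t=\sqrt{Q_t}\,(A_t+E_t)$, where
\[
\sqrt{Q_t}\,E_t=\sqrt{\Delta_t}\,A_t+\gamma\hat H_tB_tx_t+\sqrt{1+v_t}\,\xi_t .
\]
By Cauchy--Schwarz and Lemmas \ref{lem:conc} and \ref{lem:pot},
\[
\<\|E\|\>\le\frac{4\kappa^{1/4}\sqrt{mP}+\gamma\sqrt{3K(1+P)}+\sqrt{K(1+P)}}{\sqrt{\delta m}}=o(1).
\]

\paragraph{Bounding the entropies.}
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Conditioning on $(Q_t)_{t\le n}$ lowers $\ent(y_k^n)$ by at most the entropy of that sequence. Rescaling each output, and using subadditivity and concavity of entropy, we get
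\[
\frac1n\ent(y_k^n)\le\<\log Q\>+\ent(A_{k,J}+E_{k,J})+o(1).
\]
Apply Lemma \ref{lem:ent} and sum over $k$. Jensen's inequality gives $\<\log Q\>\le\log\<Q\>$ and $\sum_k(\E|E_{k,J}|)^2\le\<\|E\|\>^2$. Hence
\begin{equation}\label{eq:master}
\sum_ke^{I_k}\le(1+o(1))\,\big(\<D\>+2L\big)\,e^{-\<\log(1+v)\>}\,\big[(1+\delta)\<\|x'\|^2\>+o(1)\big].
\end{equation}

If $q_\infty=1$, then $M\eps\to0$ and eventually $m=M$. The right side of \eqref{eq:master} is at most $(1+2\delta)(1+\delta)(1+o(1))MP$, and $MP=(1+o(1))S$ by Lemma \ref{lem:S}.

If $q_\infty<1$, apply Lemma \ref{lem:ext} to $f\mathbf 1_{[\delta,1)}$ and $q_n$, and let $u$ be the resulting parameter. Then $\beta_{q_n}(u)\le P$. By \eqref{eq:D}, \eqref{eq:split} and Lemma \ref{lem:shift},
\begin{gather*}
\eps\big(\<D\>+2L\big)\le w_{q_n}(u)+3\delta+o(1),\qquad e^{-\<\log(1+v)\>}\le1-u,\\
\<\|x'\|^2\>\le P-\beta_{q_n}(u)+\delta P .
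\end{gather*}
Substituting in \eqref{eq:master} and using \eqref{eq:phi} gives
\[
\eps\sum_ke^{I_k}\le\phi(q_n)+cP\delta+o(1)
\]
for an absolute constant $c$. Both $\phi(q_n)$ and $\eps S$ tend to $\phi(q_\infty)>0$. As $\delta$ is arbitrary, the outer bound and the bound for joint decoding follow in both cases.

\subsection{Inner bound on the region}

Fix $u\in(0,1)$, $\beta\in(0,P)$ and $\delta\in(0,1)$. Below, $C$ denotes constants that depend only on $u,\beta,\delta,P$ and $q_\infty$. Let $(a,b)$ solve the linear system
\begin{equation}\label{eq:ab}
a=(1-u)^2b+u^2/\beta,\qquad b=1-q+qa .
\end{equation}
The solution is unique, positive and continuous in $q\in[0,1]$. We will choose $u,\beta$ so that $a$ has a limit smaller than one. Put
\[
D_0=(1-a)\frac{(1-\eps)(1-q)}{\eps},\qquad D_*=(1-\delta)D_0 .
\]
Since $(1-e^{-1})m\le(1-q)/\eps\le m$, both numbers eventually lie between $m/C$ and $m$.

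Let $\zeta$ be a $\CN(0,1)$ variable conditioned on a centered disc, so large that $\ent(\zeta)\ge\log(\pi e)-\delta$. Note that $\E|\zeta|^2<1$. Choose $S_k>0$ with $\sum_kS_k\le(P-\beta)D_*$. Run \textsc{SmoothBeam} with independent symbols $s_{k,t}$ distributed as $\sqrt{S_k}\,\zeta$. Then $\|s_t\|^2\le Cm$.

In a good slot, $x_t$ is the orthogonal sum of $(I-\hat H_t^\dagger\hat H_t)p_t$ and $\hat H_t^\dagger s_t$, and $\hat H_tx_t=s_t$. Thus every slot satisfies
\begin{equation}\label{eq:power}
\|x_t\|^2\le\beta+\|s_t\|^2/D_*\le C .
\end{equation}

\paragraph{The data barely disturb the probes.}
Let $r_t=\kappa^{1/4}+\|\hat H_tg_t\|/\sqrt m$. Lemma \ref{lem:pot} with $\gamma=0$ gives $\<r\>\le\kappa^{1/4}+\sqrt{3\kappa}=o(1)$. We claim that
\begin{equation}\label{eq:small}
|\re p_t^*\Sigma_td_t|+d_t^*\Sigma_td_t\le Cr_t .
\end{equation}
This is trivial in a bad slot. In a good slot, the choice of $\omega$ gives
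\[
|\re p_t^*\Sigma_td_t|=|\re p_t^*\Sigma_t\hat H_t^\dagger\hat H_tp_t|\le\beta\|\hat H_te_{i(t)}\|/\sqrt{D_*}\le C\kappa^{1/4}.
\]
Also $d_t=\hat H_t^*c_t$, where $c_t=(\hat H_t\hat H_t^*)^{-1}(s_t-\hat H_tp_t)$ has norm at most $C/\sqrt m$. Therefore
\[
d_t^*\Sigma_td_t=\re d_t^*\Sigma_tx_t-\re d_t^*\Sigma_tp_t\le\|c_t\|\sqrt{1+v_t}\,\|\hat H_tg_t\|+C\kappa^{1/4}\le Cr_t,
\]
which proves the claim.

For $i=i(t)$, formula \eqref{eq:kalman} implies
\[
(\Sigma_t^+)_{ii}=\min_{\theta\in\C}\big\{(e_i-\theta x_t)^*\Sigma_t(e_i-\theta x_t)+|\theta|^2\big\}.
\]
Take $\theta=u\bar\omega/\sqrt\beta$, so that $e_i-\theta x_t=(1-u)e_i-\theta d_t$. From \eqref{eq:small} we obtain
\begin{equation}\label{eq:diag}
(\Sigma_t^+)_{ii}\le(1-u)^2(\Sigma_t)_{ii}+u^2/\beta+Cr_t,\qquad v_t\le\beta(\Sigma_t)_{ii}+Cr_t .
\end{equation}
For the other antennas, $(\Sigma_t^+)_{jj}\le(\Sigma_t)_{jj}$.

Define the periodic profile $\bar\sigma_{j,t}=1-(1-\eps)^\ell(1-a)$, where $\ell\in\{1,\dots,M\}$ is congruent to $t-j$ modulo $M$. It satisfies $\bar\sigma_{i(t),t}=b$ and $\sum_j(1-\bar\sigma_{j,t})=D_0$. By \eqref{eq:ab} and \eqref{eq:diag}, the excess $\eta_{j,t}=((\Sigma_t)_{jj}-\bar\sigma_{j,t})_+$ obeys $\eta_{j,1}\le1$ and
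\begin{equation}\label{eq:eta}
\eta_{j,t+1}\le
\begin{cases}
(1-\eps)(1-u)^2\eta_{j,t}+Cr_t,&j=i(t),\\
(1-\eps)\,\eta_{j,t},&j\ne i(t).
\end{cases}
\end{equation}
Summing over $j$ and $t\le n$ gives $u\sum_{t\le n}\eta_{i(t),t}\le M+C\sum_{t\le n}r_t$. Together with \eqref{eq:diag}, this yields
\begin{equation}\label{eq:v}
\<v\>\le\beta b+CM/n+o(1).
\end{equation}

\paragraph{Bad slots are rare.}
Let $\rho=1-u/m$, so that $(1-\eps)(1-u)^{2/M}\le\rho$. Put $Z_t=\sum_{s<t}\rho^{t-s}\|\hat H_sg_s\|^2$. Each antenna is probed once in every $M$ slots. Iterating \eqref{eq:eta} and applying Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:Dlow}
D_0-D_t\le\sum_j\eta_{j,t}\le CM\rho^t+C\sum_{s<t}\rho^{t-s}r_s\le CM\rho^t+C\kappa^{1/4}m+C\sqrt{Z_t}.
\end{equation}
Now sum \eqref{eq:pot}, with $\gamma=0$, against the weights $\rho^{t-s}$. Since $\Psi_1=0$, summation by parts gives
\[
Z_t\le\sum_{s<t}\rho^{t-s}\Big[(1-\rho)\|\hat H_s\|_F^2+K+\eps\|\hat H_{s+1}\|_F^2+N_s\Big].
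\]
The weights sum to at most $m/u$, and $\eps m\le1$. Also $\|\hat H_s\|_F^2\le5Km+K(\Delta_s-4m)_+$. By Lemma \ref{lem:conc} and the orthogonality of the $N_s$,
\[
\E(Z_t-CKm)_+^2\le C(K^2+Km^2).
\]
Chebyshev's inequality gives $\P(Z_t>\kappa^{1/4}m^2)\le C\sqrt\kappa/m$ for small $\kappa$.

Suppose $t$ is so large that $M\rho^t\le1$. If $Z_t\le\kappa^{1/4}m^2$ and $\Delta_t\le\kappa^{1/4}m$, then \eqref{eq:Dlow} shows that, for small $\kappa$,
\[
\hat H_t\hat H_t^*\succeq(D_0-C\kappa^{1/8}m)I\succeq D_*I .
\]
For the second condition of a good slot, conditional Jensen gives $\E e^{\|\hat H_te_i\|^2/2}\le\E e^{\|H_te_i\|^2/2}=2^K$. That condition therefore fails with probability at most $2^Ke^{-\sqrt\kappa m/2}\le e^{-\sqrt m/4}$. With Lemma \ref{lem:conc}, we conclude that, uniformly over such $t$,
\begin{equation}\label{eq:bad}
\P(\text{slot $t$ is bad})=o(1/m).
\end{equation}

We have $\E|y_{k,t}-s_{k,t}|^2=1+\E v_t+\E|(\hat H_tx_t-s_t)_k|^2$. Only bad slots contribute to the last term. Since $|s_{k,t}|^2\le Cm$ and $\E|(\hat H_t)_{ki}|^4\le2$, that term is at most $Cm\,\P(\text{bad})+C\,\P(\text{bad})^{1/2}$. By \eqref{eq:v} and \eqref{eq:bad}, far enough along the sequence there is a horizon $n_0$ such that, for all $k$,
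\begin{equation}\label{eq:noise}
\frac1{n_0}\sum_{t\le n_0}\E|y_{k,t}-s_{k,t}|^2<V:=(1+\delta)(1+\beta b).
\end{equation}

\paragraph{Coding.}
Fix $(M,K,\eps)$ and $n_0$, and let $n\to\infty$ through multiples of $n_0$. Give user $k$ a random codebook with independent symbols distributed as $\sqrt{S_k}\,\zeta$. Feed the selected codewords to \textsc{SmoothBeam}, restarting the algorithm every $n_0$ slots.

The sum of $|y_{k,t}-s_{k,t}|^2$ over a frame is a fixed function of the fading, noise and symbols in that frame. These triples form a stationary mixing sequence. By \eqref{eq:noise} and the ergodic theorem, $y_k^n$ lies within squared distance $nV$ of the selected codeword with probability tending to one.

Call a codeword of user $k$ \emph{typical} if its energy is at most $nS_k$ and its probability density is at most $(\pi eS_k)^{-n}e^{2n\delta}$. The selected codewords are typical with probability tending to one. If one of them is not, the transmitter stays silent. By \eqref{eq:power}, the power constraint then holds for every realization.

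User $k$ looks for a unique typical codeword within squared distance $nV$ of $y_k^n$. This ball has volume at most $(\pi eV)^n$. An unselected codeword is independent of $y_k^n$, so it passes the test with probability at most $(Ve^{2\delta}/S_k)^n$. The choice $S_k=Ve^{R_k+3\delta}$ makes the error probability vanish, and some deterministic codebooks do at least as well. Hence $\mathcal C$ contains every $R\ge0$ with
\begin{equation}\label{eq:inner}
\sum_ke^{R_k}\le\frac{(1-\delta)e^{-3\delta}}{1+\delta}\cdot\frac{(P-\beta)D_0}{1+\beta b}.
\end{equation}

It remains to choose $u$ and $\beta$. If $q_\infty<1$, let $u$ maximize \eqref{eq:phi} at $q_\infty$, and let $\beta=\beta_{q_\infty}(u)$. Since $\phi(q_\infty)>0$, we have $u>0$ and $0<\beta<P$. At $q=q_\infty$ the pair in \eqref{eq:param} solves \eqref{eq:ab}, with $a<1$. Thus $\eps D_0\to w_{q_\infty}(u)$ and $1+\beta b\to1/(1-u)$. The last fraction in \eqref{eq:inner} is therefore $(1+o(1))S$.

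If $q_\infty=1$, take $\beta$ small and $u=\beta^2$. Then $a$ and $b$ tend to $\beta/(2-\beta^2)$, and $(1-q)/\eps=(1+o(1))M$. By Lemma \ref{lem:S}, the ratio of the last fraction in \eqref{eq:inner} to $S$ has a limit, and this limit tends to one as $\beta\to0$. As $\delta$ is arbitrary, the inner bound follows.

\subsection{Proofs of Lemmas \ref{lem:conc}--\ref{lem:ent}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Fix a unit vector $\nu\in\C^K$, and put $h=H_t^*\nu$ and $\hat h=\hat H_t^*\nu$. Unconditionally $h\sim\CN(0,I)$, while given $\F_{t-1}$ its law is $\CN(\hat h,\Sigma_t)$. Let $\sigma_i$ be the eigenvalues of $\Sigma_t$. For $|\lambda|\le1/2$, computing $\E e^{\lambda\|h\|^2}$ in both ways gives
\[
1=\E\Big[\prod_{i=1}^M\frac{1-\lambda}{1-\lambda\sigma_i}\,\exp\big(\lambda\hat h^*(I-\lambda\Sigma_t)^{-1}\hat h\big)\Big]
\ge\E\exp\Big(\lambda\|\hat h\|^2-\frac{\lambda D_t}{1-\lambda}\Big).
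\]
Here we used $\frac{\lambda}{1-\lambda\sigma}\ge\lambda$ and $\frac{1-\lambda\sigma}{1-\lambda}\le\exp\frac{\lambda(1-\sigma)}{1-\lambda}$, which hold for both signs of $\lambda$. Since $D_t\le m$, it follows that $\E e^{\lambda(\|\hat h\|^2-D_t)}\le e^{2\lambda^2m}$.

The unit sphere of $\C^K$ has a $1/4$-net of size at most $9^{2K}$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on such a net \cite[Lemmas 5.2 and 5.4]{Ver12}. Hence, for $0\le\lambda\le1/2$,
\[
\E e^{\lambda\Delta_t/2}\le2\cdot9^{2K}e^{2\lambda^2m}\le e^{6K+2\lambda^2m}.
\]
With $\lambda=\sqrt\kappa$ the right side is $e^{8K}$. Jensen's inequality gives the first claim. Markov's inequality bounds the probability in the second by $\exp(8\kappa m-\kappa^{3/4}m/2)$, and $\kappa^{3/4}m\ge m^{1/4}$. With $\lambda=1/2$ and $\kappa\le1/12$, we get $\P(\Delta_t>4m+x)\le e^{-x/4}$, which gives the third claim.
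\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pot}]
The bounds on $\Psi_t$ follow from $0\preceq B_t\preceq I$. Let
\[
B_t^+=\big((\Sigma_t^+)^{-1}+\gamma I\big)^{-1}=B_t-\frac{B_tx_tx_t^*B_t}{1+x_t^*B_tx_t}.
\]
The matrices $\Sigma_{t+1}$ and $\Sigma_t^+$ commute, and $\sigma\mapsto\sigma/(1+\gamma\sigma)$ is increasing and $1$-Lipschitz. Hence $B_{t+1}\preceq B_t^++\eps I$. By \eqref{eq:kalman},
\begin{align*}
\Psi_{t+1}&\le\Tr\big[(\hat H_t+\xi_tg_t^*)B_t^+(\hat H_t+\xi_tg_t^*)^*\big]+\eps\|\hat H_{t+1}\|_F^2\\
&=\Psi_t-\frac{\|\hat H_tB_tx_t\|^2}{1+x_t^*B_tx_t}+K\,g_t^*B_t^+g_t+N_t+\eps\|\hat H_{t+1}\|_F^2,
\end{align*}
where $N_t=2\re\xi_t^*\hat H_tB_t^+g_t+(\|\xi_t\|^2-K)\,g_t^*B_t^+g_t$. Since $g_t^*B_t^+g_t\le1$, this proves \eqref{eq:pot}. Given $\F_{t-1}$, the two terms of $N_t$ are centered and uncorrelated. Thus $\E N_t^2\le2\E\|\hat H_t\|_F^2+K\le3Km$. The last claim follows by telescoping, since $\E\Psi_1\le K$ and $\eps\,\E\|\hat H_{t+1}\|_F^2\le K$.
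\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
Let $\sigma_1\ge\dots\ge\sigma_M$ and $\sigma_1^+\ge\dots\ge\sigma_M^+$ be the eigenvalues of $\Sigma_t$ and $\Sigma_t^+$. They lie in $(0,1)$ because $\tau>0$. The difference $\Sigma_t-\Sigma_t^+$ is positive semidefinite of rank at most one. The eigenvalues therefore interlace: $\sigma_1\ge\sigma_1^+\ge\sigma_2\ge\sigma_2^+\ge\cdots$. So $f_t=\sum_i\mathbf 1_{(\sigma_i^+,\sigma_i]}$ takes values in $\{0,1\}$. For every smooth $\Phi$ on $(0,1)$,
\[
\Tr\,\Phi(\Sigma_t)-\Tr\,\Phi(\Sigma_t^+)=\int\Phi'f_t .
\]
Set $f(\sigma)=\frac1n\sum_{t\le n}\E f_t(\sigma)$. The four identities follow from \eqref{eq:kalman} and the matrix determinant lemma, on taking $\Phi(\sigma)$ to be $\sigma$, $\log\sigma$, $-1/\sigma$ and $\log(\sigma/(1+\gamma\sigma))$.

For the inequality, take $\Phi(\sigma)=-\log(1-\sigma)$. Since $I-\Sigma_{t+1}=(1-\eps)(I-\Sigma_t^+)$,
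\[
\int\frac{f_t}{1-\sigma}=\log\frac1q+\log\det(I-\Sigma_{t+1})-\log\det(I-\Sigma_t).
\]
Sum over $t$, and use $\det(I-\Sigma_{n+1})\le1$ and $\det(I-\Sigma_1)=(2M)^{-M}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Let $w=\int f$. If $w=0$, take $u=0$. Otherwise, since $1/(1-\sigma)$ is strictly increasing, $\int f/(1-\sigma)\ge-\log(1-w)$. Equality would force $f=\mathbf 1_{(0,w)}$ almost everywhere, contradicting $\int f/\sigma^2<\infty$. Thus $w<1-q$, and $w=w_q(u)$ for some $u\in(0,1)$. The corresponding $a,b$ in \eqref{eq:param} satisfy
\[
b-a=w,\qquad\int_a^b\frac1{1-\sigma}=\log\frac1q .
\]
Let $\psi$ be convex and decreasing on $(0,1)$. Choose $\lambda\ge0$ so that the convex function $\chi(\sigma)=\psi(\sigma)+\lambda/(1-\sigma)$ has $\chi(a)=\chi(b)$. Then $\chi\le\chi(a)$ on $[a,b]$, and $\chi\ge\chi(a)$ elsewhere. Because $0\le f\le1$,
\[
0\le\int(f-\mathbf 1_{[a,b]})\big(\chi-\chi(a)\big)=\int f\psi-\int_a^b\psi+\lambda\Big(\int\frac f{1-\sigma}-\log\frac1q\Big).
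\]
Hence $\int f\psi\ge\int_a^b\psi$. Take $\psi=1/\sigma$ and $\psi=1/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ent}]
If $\E|E|=0$, this is the Gaussian maximum entropy bound. Assume $0<\E|E|<\infty$. For $\eta\in(0,1)$, put $\ell=\E|E|/\eta$. Round the real and imaginary parts of $E/\ell$ toward zero, obtaining integers $G_1,G_2$. Then $E=\ell(G_1+\mathrm iG_2)+E'$, with $|E'|\le\sqrt2\,\ell$ and $\E|G_j|\le\eta$.

Compare the law of $G_j$ with the law on $\mathbb Z$ proportional to $\eta^{|g|}$. This shows that its entropy is at most
\[
\iota(\eta)=\eta\log\frac1\eta+\log\frac{1+\eta}{1-\eta}.
\]
Conditioning on $(G_1,G_2)$, we obtain
\[
\ent(A+E)\le2\iota(\eta)+\ent(A+E')\le2\iota(\eta)+\log\Big[\pi e\big(\sqrt{\E|A|^2}+\sqrt2\,\ell\big)^2\Big].
\]
The square is at most $(1+\eta)\E|A|^2+2(1+1/\eta)\ell^2$. Choose $\eta$ so that $(1+\eta)e^{2\iota(\eta)}\le1+\delta$.
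\end{proof}

\section{Proof of Theorem \ref{thm:track}}\label{sec:proof2}

Formula \eqref{eq:param} with $u\in(0,1)$ parametrizes all pairs $0<a<b<1$ satisfying $1-b=q(1-a)$. The pair in the theorem corresponds to the unique $u$ with $\beta_q(u)=\beta$.

Providing the side information with $\tau=1/(2M)$ can only lower the prediction error. With it, the error at time $t$ is $M-\E D_t$. Lemmas \ref{lem:shift} and \ref{lem:ext} require no condition on $\kappa$. Together with \eqref{eq:D}, they give for each large $n$ a number $u_n\in[0,1)$ such that
\[
\<D\>\le\frac{1-\eps}\eps\,w_{q_n}(u_n)+\frac1{n\eps},\qquad\beta_{q_n}(u_n)\le\<\|x\|^2\> .
\]
As $n\to\infty$ we have $q_n\to q$. The functions $w_q(u)$ and $\beta_q(u)$ are jointly continuous and strictly increasing in $u$. Hence $\limsup u_n\le u$ and $\limsup w_{q_n}(u_n)\le b-a$. This proves the lower bound.

Under $x_t=\sqrt\beta\,e_{i(t)}$, the matrix $\Sigma_t$ stays diagonal. The variance of an antenna just before successive probes evolves by the map $\sigma\mapsto1-q+q\sigma/(1+\beta\sigma)$. This is a contraction with fixed point $b$, so the variance just after a probe tends to $a$. Therefore
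\[
D_t\ \longrightarrow\ (1-a)\sum_{\ell=1}^M(1-\eps)^\ell=\frac{1-\eps}\eps\,(b-a),
\]
and the bound is attained. \qed

\appendix

\section{Properties of $S$ and of phased codes}\label{app}

\subsection{Proof of Lemma \ref{lem:S}}

The expression maximized in \eqref{eq:S} is continuous on $[0,1]\times[0,1)$ and nonincreasing in $q$. At $u=0$ it vanishes and has derivative $P$ in $u$. This gives the first three properties. At $q=0$ it equals $Pu-(1+P)u^2$, whose maximum is $P^2/(4(1+P))$.

Since $1-q+qu\ge u$, we have $\phi(q)\le P(1-q)\le PM\eps$. If $M\eps\to0$, then $(1-q)/(M\eps)\to1$, and the choice $u=(1-q)^{2/3}$ shows that $\phi(q)/(1-q)\to P$. \qed

\subsection{Proof of Proposition \ref{prop:phased}}

Suppose there are $\alpha n$ pilot slots, with $\alpha<1$. Let $\mathcal P_t$ be generated by the pilot outputs of all users before time $t$, and put $P_t=\E[\|x_t\|^2|\mathcal P_t]$. Let $\hat h_t$ be the conditional mean of row $k$ of $H_t$ given $\mathcal P_t$. It is computed by \eqref{eq:kalman} with $\tau=0$ and zero input in the data slots. By the trace identity and \eqref{eq:D}, $\sum_{t\le n}\E\|\hat h_t\|^2\le\alpha n/\eps$.

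Given $\mathcal P_t$, the input $x_t$ is independent of $H_t$. Hence
\[
\E\big[|y_{k,t}|^2\,\big|\,\mathcal P_t\big]\le1+(1+\|\hat h_t\|^2)P_t\le(1+\|\hat h_t\|^2)(1+P_t).
\]
The pilot outputs are independent of the messages. The noise in the data slots is independent of the messages, the fading and the pilot outputs jointly. Therefore, by the maximum entropy bound and Jensen's inequality,
\begin{align*}
\frac1nI(U_k;y_k^n)&\le\frac1n\sum_{t\text{ data}}\big[\ent(y_{k,t}|\mathcal P_t)-\log(\pi e)\big]\\
&\le(1-\alpha)\Big[\log\Big(1+\frac{\alpha}{(1-\alpha)\eps}\Big)+\log\Big(1+\frac P{1-\alpha}\Big)\Big]\\
&\le(1-\alpha)\log(1+\alpha/\eps)+\log(1+P)+2/e .
\end{align*}
Let $\ell=\log(1/\eps)$. If $\alpha\le1/\ell$, the first term is at most $\ell-\log\ell+\log2$. Otherwise $\alpha\ge\eps$, and it is at most
\[
(1-\alpha)\log(2\alpha/\eps)\le\log2+\ell+(\log\alpha-\alpha\ell)+1/e\le\ell-\log\ell+\log2 .
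\]
Since $\log2+2/e<2$, Fano's inequality completes the proof. \qed

\end{document}
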